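Claude

*Autonomous unpublished manuscript*

*Article*

# Capacity and Collision Avoidance under Isotropic Shopping: The Packing Limit Is Approached More Slowly than Any Power

**Abstract:** A social distancing rule and Little's Law together bound the intake rate of a store: at best the floor is closely packed and nobody is delayed. We ask how nearly a fully coordinated crowd can attain this bound. Our store is a square of side $L$ with periodic boundaries. Shoppers keep unit distance, walk at speed at most one, and are admitted in order, anywhere on the floor. Each list requires a fixed number of steps, with lengths between $L/8$ and $L/4$ and independent, uniformly random directions. We prove that the critical intake rate falls short of the bound by a fraction $\Delta(L)$ satisfying $L^{-\gamma}\le\Delta(L)\le e^{-c\sqrt{\log L}}$ for every $\gamma>0$ and all sufficiently large $L$. Thus the cost of collision avoidance vanishes in a large store, but no schedule makes it polynomially small. The main step is a rigidity theorem: an incompressible crowd that walks in straight lines and is isotropic at a large scale cannot be sorted into streams at a smaller scale.

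## 1. Introduction

Distancing rules limit the number of customers a store can hold, and they also make those customers obstruct each other. Zhong and Sankoff [16] asked which intake rate is then the most profitable. Assuming that each shopper is delayed in proportion to the number of others present, they found that the best rate is the largest one compatible with equilibrium, and that it nearly doubles the shopping time. They emphasized that shoppers, unlike pedestrians in a corridor, walk in many directions at once. This leaves open how much of the delay is forced by the distance rule, and how much is due to a particular way of avoiding collisions.

Little's Law [12] supplies a benchmark. In equilibrium, the intake rate is the number of customers divided by the time each spends in the store. It therefore cannot exceed the size of a densest packing divided by the shopping time in an empty store.

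We study the shortfall from this benchmark in a periodic store with isotropic demand, in two ways. First, we show that no schedule has a polynomially small shortfall. Near close packing, neighbours must walk in almost the same direction, while at the scale of the store all directions are mixed. A continuous model shows that mixing passes from each scale to a polynomially smaller one. With a polynomially small shortfall, boundedly many such steps would reach the scale of individual shoppers.

Second, we design a schedule whose shortfall tends to zero. It uses lanes within lanes, to a depth that grows with the store.

Two crossing pedestrian streams are known to form stripes (e.g., Mullick et al. [13]), and these are the building blocks of our schedule. Demaine et al. [8] route well-separated disks within a constant factor of the optimal time. Benjamini, Shamov and Weiss [3] ask whether a stationary gas with distinct constant velocities can avoid all collisions. Closest in form to our result are the subpolynomial energy bounds of Rüland and Tribuzio [15] for laminates of infinite order. Their argument concerns four fixed phases, whereas our shoppers have a continuum of directions, which a schedule may group in any way. We borrow the four-dimensional extension of the X-ray transform from John [10], velocity averaging from [9], and the broad–narrow method from Bourgain and Guth [5]. The count that produces our contradiction was suggested by the study of ovoids in symplectic quadrangles [14].

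## 2. The model and phase change

### 2.1. The model

Let the floor be $(\mathbb R/L\mathbb Z)^2$. A list has $m+1$ items, with $m\ge1$ fixed. The first item is uniform on the floor. Each of the $m$ steps to the next item has a uniform direction and a length $L\lambda$, where $\lambda$ has a fixed law on $[1/8,1/4]$. All these choices are independent, within and between lists. Let $A_1$ be the mean total length of a list's steps.

The manager knows all the lists. He admits shoppers in order, possibly simultaneously, at times and places of his choice. He guides each through her items in order, at speed at most one, after which she leaves. Shoppers in the store must be at distance at least one from each other.

Let $T_N$ be the least time needed to serve the first $N$ shoppers, and let $\rho=2/\sqrt3$. We write $X\lesssim Y$ for $X=O(Y)$.

### 2.2. The equilibrium phase

We begin with a stable form of Thue's packing bound, following the proof in [6].

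**Lemma 1.** *Take $n$ points at mutual distance at least one on a square torus of side $L\ge10$. Then $D=\rho L^2-n\ge0$. Extend them to a maximal such set and take a Delaunay triangulation. At most $D$ points are added, all edges have length at most $2$, and $O(D)$ edges have length at least $1.1$. There are $O(D)$ pairs at distance in $[1.1,1.3]$.*

**Proof.** Circumradii are at most one, so all angles lie between $30^\circ$ and $120^\circ$. Each triangle has area at least $\sqrt3/4$, with equality only for sides $(1,1,1)$ or $(1,1,\sqrt3)$. There are twice as many triangles as vertices. So there are at most $\rho L^2$ vertices, and the total excess area is $O(D)$.

Every edge faces an angle of at most $90^\circ$ in one of its triangles. If its length is at least $1.1$, that triangle has excess area bounded below, by compactness. Finally, a pair at distance less than $\sqrt2$ has an empty diametral disk, so it is an edge. □

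**Theorem 1.** *Almost surely $N/T_N$ converges to a constant*
$$f^*=\sup_N N/\mathbb ET_N\le\rho L^2/A_1 .$$
*Suppose shopper $j$ reaches the door at time $j/f$. If $f<f^*$, the mean time from arrival to departure can be kept bounded. If $f>f^*$, the longest such time among the first $N$ shoppers grows at least linearly in $N$.*

**Proof.** This is the saturation rule [2]. Serving one batch after another shows that $T_N$ is subadditive, so Kingman's theorem [11] gives the limit. Lemma 1 gives the bound. If $f<f^*$, batches of a size $N$ with $\mathbb ET_N<N/f$ form a stable single-server queue with bounded service times. If $f>f^*$, then $T_N-N/f$ grows linearly. □

Define the shortfall $\Delta(L)$ by $f^*=(1-\Delta(L))\rho L^2/A_1$.

**Theorem 2.** *There is $c>0$ such that, for every $\gamma>0$ and all sufficiently large $L$,*
$$L^{-\gamma}\le\Delta(L)\le\exp(-c\sqrt{\log L}).$$

Sections 3 and 4 prepare the lower bound, and Section 5 the upper bound. The proof is completed in Section 6.

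## 3. A continuous model

### 3.1. Crowds in four dimensions

Identify the plane with $\mathbb C$ and directions with unit complex numbers. For an arc $J$, let $|J|$ be its fraction of the circle. For $M=(x,\zeta)\in\mathbb C^2$ put
$$\pi_aM=x-\zeta a,\qquad \pi'_aM=x-\bar\zeta a .$$
For real $\zeta$, both give the starting point of a walker in direction $a$ who is at $x$ at time $\zeta$. Let $G_s$ denote the planar Gaussian of scale $s$, and also convolution with it in $x$.

A *crowd* is a pair of measure-valued functions, called primal and dual,
$$\nu(M,da)=q(\pi_aM,da),\qquad \nu'(M,da)=q'(\pi'_aM,da).$$
Here $q,q'$ are $G_1$-smoothings of positive measures on $\mathbb C\times S^1$, with mass $R^{O(1)}$ per unit square, where $R$ is a large parameter. We write $\nu(J)$ for the function $\nu(\cdot,J)$, and $\nu$ for $\nu(S^1)$.

**Theorem 3.** *Take a sequence of crowds with $R\to\infty$, and put $T=R^{12}$. Suppose that, on the ball of radius $100T$, with average $\langle\cdot\rangle$:*

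*(H1) $\nu+\nu'\to2$ uniformly;*

*(H2) $G_R\nu(J)\to|J|$ in mean square, for every arc $J$;*

*(H3) for every fixed $H$,*
$$\lim_{\beta\to0}\limsup_{R\to\infty}\sup_{1\le s\le R}\Big\langle\iint_{s/(HT)\le|a-b|\le\beta}\nu(da)\,G_s\nu(db)\Big\rangle=0 .$$

*Suppose (H2) and (H3) hold for $\nu'$ too. Then $G_1\nu(J)$ and $G_1\nu'(J)$ tend to $|J|$ in mean square on the ball of radius $T$.*

Let $P_a=\ker\pi_a$ and $P'_e=\ker\pi'_e$, both parametrized by $\zeta$. We use two facts:

i) Translation along $P_a$ moves $\pi_b$ by $\zeta(a-b)$.

ii) Translation along $P'_e$ moves $\pi_a$ along a line, by $-2i\sqrt{ae}\,\operatorname{Im}(\zeta\sqrt{a/e})$. For distinct $a,b$, these displacements are independent linear forms in $\zeta$, with determinant of order $|a-b|$.

Every statement below also holds with primal and dual exchanged. We pass to subsequences freely, and $o(1)$ refers to $R\to\infty$.

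### 3.2. Classes and fluxes

From now on $\langle\cdot\rangle$ averages over the ball of radius $T$ or $10T$. Divide the circle into arcs of length about $R^{-10}$, called *classes*. Place them so that the directions within $R^{-10.5}$ of their endpoints carry mass $o(1)$.

Cut the ball into cubes of side $R^8$. In each cube, round all directions of a class to one direction $a$, keeping the slice through the centre fixed. This changes the density of the class by a factor $1+o(1)$, apart from superpolynomially small Gaussian tails. Thus, in each cube, $\nu=\sum_a u_a$ with $u_a$ a function of $\pi_aM$, and likewise $\nu'=\sum_eu'_e$. Our translations will have length below $R^6$, and $\nu,\nu'\le3$. Boundary layers therefore contribute $o(1)$, and we treat $\langle\cdot\rangle$ as translation invariant.

A *part* is a family $g=(g_a)$, with $g_a$ a function of $\pi_aM$, such that $|g_a|\lesssim\int G_su_a\,d\mu(s)$ for some probability measure $\mu$ on $[0,R^3]$. Operations on parts are performed class by class. Put
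$$\Sigma g=\sum_ag_a,\qquad (g,h)=\sum_a\langle g_ah_a\rangle,\qquad\|g\|^2=(g,g).$$
The *mass* of $g$ is $\langle\Sigma g\rangle$. The *local mean* of a function $F$ is $\overline F=G_{R^3}F$.

**Lemma 2.** *For parts $g,h$,*
$$\sum_{a\ne b}\langle g_ah_b\rangle=\langle\overline{\Sigma g}\ \overline{\Sigma h}\rangle+o(1),\qquad \langle(\Sigma g-\overline{\Sigma g})(\Sigma h-\overline{\Sigma h})\rangle=(g,h)+o(1).\tag{1}$$
*Also $\|G_Rg\|=o(1)$. The first identity remains true with bounded local means inserted as factors.*

**Proof.** If $|a-b|\ge\beta$, fact i) lets us smooth either factor of $\langle g_ah_b\rangle$ at any scale up to $R^3$. Pairs with $0<|a-b|<\beta$ contribute arbitrarily little for small $\beta$, by (H3). Once a smoothing of scale at least $R$ is present, (H2) gives the same conclusion, including the terms $a=b$. This proves (1) and $\|G_Rg\|=o(1)$.

Hence $G_R\Sigma g-\overline{\Sigma g}\to0$ in mean square. For the last assertion, repeat the argument with smoothing scale $R$, on which local means are almost constant. □

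Let $E_c$ and $E'_e$ average along $P_c$ and $P'_e$, with $\zeta$ Gaussian of scale $R^2$. We need the following observation.

(∗) Fix $\beta>0$. Sum a nonnegative part over the classes at distance at least $\beta$ from $c$, and apply $E_c$ or $E'_eE_c$. The result differs from the local mean of that sum by $o(1)$, uniformly in $c,e$, outside a set of measure $o(1)$.

Indeed, each class is smoothed by a Gaussian with widths of order $R^2$, depending continuously on its direction. On a short fixed arc these kernels lie between two almost equal multiples of fixed Gaussians. Lemma 2 applies to each such arc.

Consider parts $0\le v\le G_{s}u$ and $0\le v'\le G_{s}u'$, for some $0\le s\le R$, with sums $V,V'$. Call them *balanced* if $V+V'-\overline V-\overline{V'}\to0$ in mean square. For example, $(G_su,G_su')$ is balanced. Divide the circle into arcs $J$ of fixed size $\alpha$, and put
$$\phi_{J,e}=E'_eV(J),\qquad\psi_{J,e}=\phi_{J,e}-\overline V(J),\qquad Z_J=\sum_{a\ne b\in J}v_av_b .$$
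We think of $\phi_{J,e}$ as the flux from $J$ across the path of a walker of class $e$.

Fix a probability density $\omega\asymp(1+|x|)^{-10}$ with compactly supported Fourier transform, and let $\omega_S$ be its dilate to scale $S$.

**Lemma 3.** *Let $v,v'$ be balanced and let $g$ be a nonnegative dual part. Then*
$$\sum_e\langle g_e\phi_{J,e}^2\rangle=\langle Z_J\,\Sigma g\rangle+o(1)\lesssim\alpha^2+o(1),\tag{2}$$
$$\sum_e\Big\langle g_e\Big(v'_e+\sum_J\psi_{J,e}\Big)^2\Big\rangle=o(1).\tag{3}$$
*If $1\le s\le R$ and $S=s/\alpha$, then*
$$\big(G_Sg,(v'-G_sv')^2\big)\lesssim\sum_{J,e}\langle(\omega_S*g_e)\,\psi_{J,e}^2\rangle+o(1)\lesssim\alpha+o(1).\tag{4}$$

**Proof.** Suppose $|a-b|\ge R^{-3}$. By ii), we can translate along $P'_e$ so that $\pi_a$ and $\pi_b$ receive independent Gaussian displacements. This replaces $\langle g_ev_av_b\rangle$ by $\langle g_e\,E'_ev_a\,E'_ev_b\rangle$.

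The closer pairs contribute $o(1)$ to $\langle Z_J\Sigma g\rangle$, as in Lemma 2. To control them on the left of (2), apply $E'_eE_aG_s$ to (H1). By (∗) and its mirror image, the primal classes $\beta$-far from $a$ and the dual classes $\beta$-far from $e$ already contribute $2-O(\beta)$. The classes within $R^{-3}$ of $a$ are almost unchanged by $E_a$. So their total flux is $O(\beta)$, uniformly in $a,e$, outside a set of measure $o(1)$. Letting $\beta\to0$ proves the identity in (2). The bound follows from (1) and (H2).

For (3), apply $E'_e$ to the balance condition. By (∗), the dual classes $\beta$-far from $e$ give $\overline{V'}+O(\beta)$. The remaining classes other than $e$ are negligible against $g_e$, as in Lemma 2. Thus the bounded function $v'_e+\sum_J\psi_{J,e}$ tends to zero in the weighted mean.

For (4), fix $\zeta$ and $e$. By ii), the $x$-frequencies of $\psi_{J,e}$ lie within $1/S$ of a double sector of angle $\pi\alpha$, up to negligible tails. These sectors have disjoint interiors. Their $O(1/S)$-neighbourhoods overlap $O(1)$ times at frequencies above $1/s$. At frequencies near $2^{-j}/s$ they overlap $O(2^j)$ times, while the multiplier of $1-G_s$ is $O(4^{-j})$. Multiply by a band-limited window of size $S$, apply Plancherel's theorem to each frequency range, and sum. This gives
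$$G_S\Big|(1-G_s)\sum_J\psi_{J,e}\Big|^2\lesssim\omega_S*\sum_J\psi_{J,e}^2 .$$
Now integrate against $g_e$, and use (3) and (2). □

### 3.3. Large fluctuations

Identify $M$ with the real $2\times2$ matrix of the map $z\mapsto x\bar z-\zeta z$. Then $\pi_aM=w\,M(w)$ for $w^2=a$, and $\pi'_eM=z\,M^{\mathsf T}(z)$ for $z^2=e$. All frequencies are therefore multiples of matrices $zw^{\mathsf T}$. Such a matrix has a dual direction $z^2$ and a primal direction $w^2$.

We use the multilinear restriction theorem of Bennett, Carbery and Tao [4], in its standard local form. Take four compact smooth hypersurface pieces in $\mathbb R^4$ whose unit normals always have determinant bounded below. If $h_j$ has frequencies within $O(1/r)$ of the $j$-th piece, then for every ball $B$ of radius $r$ and every $\epsilon>0$,
$$\operatorname{avg}_B\prod_{j=1}^4|h_j|^{2/3}\lesssim_\epsilon r^\epsilon\prod_{j=1}^4\big(\operatorname{avg}^*_B|h_j|^2\big)^{1/3}.\tag{5}$$
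The star denotes a weight decaying as a high power away from $B$. A linear change of variables and subdivision show that the constant depends polynomially on the lower bound for the determinant.

We also use *local orthogonality*: functions whose frequency sets have boundedly overlapping $1/r$-neighbourhoods are almost orthogonal for $\operatorname{avg}^*_B$.

**Lemma 4.** *Let $F_I\ge0$ be jointly stationary random functions on $\mathbb R^4$, additive in the arc $I$, with $F=F_{S^1}\le3$. Suppose the nonzero frequencies of $F_I$ have rank one and dual direction in the closure of $I$. Suppose that, for partitions into arcs of length $O(\sigma^{10})$, the function $Q=\sum_IF_I^2$ satisfies*
$$\mathbb EQ\lesssim\sigma,\qquad\mathbb E(Q-C\sigma^{1/2})_+\lesssim\sigma^{10}.$$
*Let $k_1,k_2$ be fixed Schwartz kernels whose Fourier supports are compact, avoid zero, and share no primal direction. Then there is $c_0>0$ such that, for fixed $\epsilon>0$,*
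$$\mathbb P(|k_1*F|>\epsilon,\ |k_2*F|>\epsilon)\lesssim\sigma^{1+c_0}.$$

Chebyshev's inequality alone gives only $O(\sigma)$.

**Proof.** *A weight.* Let $c$ be close to a primal direction of $k_1$. On a translate of $P_c$, the functions $k_2*F_I$, for $|I|\asymp\sigma^{10}$, have frequencies of order one in essentially disjoint sectors. By local orthogonality, the average of $|k_2*F|^2$ over a disk of radius $\sigma^{-10}$ in that plane is
$$\lesssim\sigma^{1/2}+\operatorname{avg}^*\,|k_2|*(Q-C\sigma^{1/2})_+ .$$
The supremum over $c$ of the last term is controlled by two planar Nikodym maximal operators, one for each row of $M$. Their $L^2$ norms are polylogarithmic in the eccentricity (Córdoba [7]). So this supremum exceeds $\sigma^{1/2}$ with probability $O(\sigma^8)$.

Let $W$ be the indicator that this does not happen and that $|k_2*F|>\epsilon$. Then $W$ has average $O(\sigma^{1/2})$ on every such disk. It suffices to bound $\mathbb E|k_1*F|^{8/3}W$.

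*The two ends of an induction.* Split $k_1*F$ into boundedly many pieces and rotate. We may then write its frequencies as $t(1,\theta,c,\theta c)$, with $|t|\asymp1$ and $\theta,c\in[0,1]$ recording the dual and primal directions. For dyadic intervals $I,J$, obtain $F_{I,J}$ from $k_1*F_I$ by localizing $c$ near $J$ with a smooth partition of unity. The kernels involved have bounded $L^1$ norms. So, for any two interval lengths,
$$\sum_I|F_{I,J}|\lesssim1,\qquad\sum_{I,J}\mathbb E|F_{I,J}|^2\lesssim\sigma.\tag{6}$$
Put $n=10\log_2(1/\sigma)$ and
$$X(k,l)=\sum_{|I|=2^{-k},\,|J|=2^{-l}}\ \sup_y\ \mathbb E\big[|F_{I,J}|^{8/3}\,W(\cdot+y)\big].$$

If $l\ge n$, then $|F_{I,J}|^2$ is reproduced by a Schwartz average along $P_c$ at scale $\sigma^{-10}$. Moving that average onto $W$ gives $X(k,l)\lesssim\sigma^{3/2}$. If $k\ge n$, interpolation between $L^2$ and $L^\infty$ gives
$$X(k,l)\le\sum_{I,J}\mathbb E|F_{I,J}|^{8/3}\lesssim\mathbb EQ^{4/3}\lesssim\sigma^{7/6}.\tag{7}$$

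*The inductive inequality.* Let $d$ be a large integer. Let $r\asymp\sigma^{-\kappa}$ be a power of two, with $\kappa$ a small constant. We claim that, for $0<\mu<1$ and $\epsilon'>0$,
$$\begin{aligned}X(k,l)\le{}&C\,[X(k+d,l)+X(k,l+d)+X(k+d,l+d)]\\&+C'\mu^{-8/3}X(k+\log_2r,\,l)+C'\sigma^{1-\epsilon'}(\mu^{1/3}+\sigma^\kappa),\end{aligned}\tag{8}$$
where $C'$ may depend on $d,\epsilon'$, but $C$ does not.

Affine changes of $\theta$ and $c$ are induced by linear maps preserving the cone of rank-one matrices. Use one to turn $I\times J$ into the unit square, and divide this into $4^d$ cells. At a given point, consider the cells contributing at least $c_14^{-d}|F_{I,J}|$, with $c_1$ a small constant. If they are covered by $O(1)$ rows and columns, inclusion–exclusion gives the first line of (8). Otherwise three of them are pairwise separated in both coordinates. It remains to estimate $\min_j|h_j|^{8/3}$, for the functions $h_1,h_2,h_3$ of three such cells.

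Work on a ball $B$ of radius $r$. Split the $h_j$ into small cells of side $1/r$. Call a small cell *active* if its function exceeds $r^{-10}$ in modulus somewhere in $B$. Let $I'$ run over the subintervals of $I$ of relative length $1/r$, and put $U=\sum_{I'}|F_{I',J}|^2$. There are three cases.

(a) $\operatorname{avg}^*_BU\ge C_1\mu$, with $C_1$ large. By (6), $U\lesssim\max_{I'}|F_{I',J}|$. Hence $\operatorname{avg}^*_B\sum_{I'}|F_{I',J}|^{8/3}\gtrsim\mu^{8/3}$. Since $|h_j|\lesssim1$, these balls give the term $X(k+\log_2r,l)$ in (8).

(b) Four active cells have centres with determinant at least $C_1/r$. Their functions are Lipschitz, so each stays large on a ball of radius $r^{-O(1)}$. Apply (5) to their translates, at radius $\sigma^{-10}$, and then use local orthogonality. The probability of this case is at most
$$\sigma^{-\epsilon'}r^{O(1)}\,\mathbb E\Big(\sum_{I''}|F_{I'',J}|^2\Big)^{4/3},$$
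where $I''\subset I$ has relative length about $\sigma^{10}$. Distinguish whether $\max|F_{I'',J}|$ exceeds $\sigma^{1/10}$. By (6) and (7), the expectations sum over $I,J$ to $O(\sigma^{1+1/30})$. For small $\kappa$ this fits in (8).

(c) Neither (a) nor (b) holds. The inactive cells add up to $O(r^{-8})$ pointwise, so by (6) they contribute $O(r^{-3}\sigma)$ in total. We may assume that each $h_j$ has an active cell. Choose one for each $j$, and let $\Pi$ be the hyperplane spanned by their centres. All active cells lie within $O(1/r)$ of $\Pi$.

The Gram matrix of these centres, for the quadratic form defining the cone, has entries proportional to $(\theta_j-\theta_k)(c_j-c_k)$. Its determinant is bounded away from zero. So $\Pi$ is transverse to the three pieces of the cone near $\Pi$. Apply (5) to the three active sums, using the first again for the fourth hypersurface $\Pi$. The bound is
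$$\sigma^{-\epsilon'}(\operatorname{avg}_B^*U)^{4/3}\lesssim\sigma^{-\epsilon'}\mu^{1/3}\operatorname{avg}_B^*U .$$
Summing with (6) proves (8).

*Conclusion.* Suppose $X(k,l)\lesssim\sigma^{1+b}$ for all $l$ and all $k\ge k_0$, where $0<b\le\kappa$. Take $\mu=\sigma^{b/6}$. For $k\ge k_0-\log_2r$, the second line of (8) is $O(\sigma^{1+b/20})$. Iterating the first line until $k\ge n$ or $l\ge n$ costs $(3C)^{2n/d+2}\lesssim\sigma^{-b/40}$, if $d$ is large. Thus $k_0$ decreases by $\log_2r$, while $b$ becomes $b/40$. After $O(1/\kappa)$ repetitions we reach $X(0,0)$. □

### 3.4. No single scale carries streams

**Lemma 5.** *We have $\sup_{1\le s\le R}\|G_su-G_{2s}u\|\to0$, and likewise for $u'$.*

**Proof.** Suppose this fails along some sequence of scales, and take those scales as the unit of length. Below, $R\to\infty$ before any other limit.

*Step 1: removing larger streams.* Let $N\to\infty$ sufficiently slowly. Since $\|G_Su\|$ is monotone in $S$ up to $o(1)$, we may assume $\|G_{\sqrt N}u-G_Nu\|\to0$. Let $\chi$ be a fixed Lipschitz function of $N^{1/4}G_Nu$, equal to one on $[0,1]$ and zero beyond $2$. Put $v=G_1(\chi u)$, and define $v'$ likewise.

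By (4), the squared norm of $u-G_{\sqrt N}u$ on the set $G_Nu\gtrsim N^{-1/4}$ is $O(N^{-1/4})$. Also $\chi$ varies by $O(N^{-1/4})$ over distance $\sqrt N$. So $G_{\sqrt N}$ asymptotically preserves $(1-\chi)u$ and annihilates $\chi u$. By (H1) and (1), the pair $v,v'$ is balanced. Moreover,
$$\liminf(\|v\|+\|v'\|)>0,\qquad\lim_{S\to\infty}\limsup(\|G_Sv\|+\|G_Sv'\|)=0.\tag{9}$$

*Step 2: sorting the mass.* Let $h$ be $v$ restricted to the set where $v$ is below a threshold that tends slowly to zero. Then $\|h\|\to0$, so $\Sigma h$ equals its local mean up to $o(1)$. Given $\eta>0$, choose $\theta$ small and then $s$ large, and put
$$g^\eta_S=v\,\mathbf 1\{v\ge\theta,\ G_sv\le\theta/2,\ G_Sv\le S^{-1/2}\}.$$
Since $g^\eta_S\lesssim\theta^{-2}(v-G_sv)^2$, estimate (4) gives, for each fixed $S'\ge s$,
$$\|G_{S'}g^\eta_S\|^2\le(g^\eta_S,G_{S'}v)+o(1)\le C_\eta/S'+o(1).\tag{10}$$
This also holds without the last condition in the indicator, so that condition removes mass $O_\eta(S^{-1/2})$. With (9), we can therefore make the mass of $v-h-g^\eta_S$ at most $\eta$ for all large $S$. Do the same on the dual side.

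*Step 3: improving (10).* We claim that, for $S$ running through multiples of $s$,
$$\lim_{S\to\infty}\limsup\ S\,\|G_Sg^\eta_S\|^2=0.\tag{11}$$
We prove this on the dual side. Given $\epsilon>0$, let $g=\max(g_S^\eta,g_S^\epsilon)$ on each side. Let $F=\omega_S*\Sigma g$ be formed from the dual one. Take $\alpha=s/S$ and $Z=\sum_JZ_J$. By (4), $\|G_Sg_S^\eta\|^2$ is at most $O(\theta^{-2})$ times
$$\sum_{J,e}\langle(\omega_S*g_e)\psi_{J,e}^2\rangle=\langle Z(F-\overline F)\rangle-2\Big\langle(F-\overline F)\sum_J\overline V(J)V(J)\Big\rangle+o(1).$$
The identity comes from (1) and (2). Its last average is $O_\epsilon(\alpha S^{-1/2})$, by (10).

Let $D$ be the sum of $v-h-g$ over both sides. We have $Z\le9$, $\langle Z\rangle\lesssim\alpha$ and $\langle Z\overline D\rangle\lesssim\epsilon\alpha$. So it suffices to show that
$$F-\overline F\le\overline D+O(\epsilon)\quad\text{outside a set of measure }O(\epsilon/S).\tag{12}$$

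Let $A_c$ average along $P_c$ with a Gaussian of scale $N_1S$. Let $F_c$ be the primal analogue of $F$, with the directions within $\epsilon$ of $c$ removed by a smooth cutoff. Balance and positivity give
$$A_cF-\overline F\le\overline D+O(\epsilon)-(A_cF_c-\overline{F_c}),$$
up to an error tending to zero in mean square. By i), $A_c$ smooths every class of $F_c$ at scale at least $\epsilon N_1S$. By (1) and (10), the last bracket and its derivative in $c$ have mean square $O_\epsilon(1/(N_1S))$. Fix $N_1$ large. By the one-dimensional Sobolev inequality, that bracket is below $\epsilon$ in modulus for all $c$, outside a set of measure $\epsilon/S$.

It remains to compare $F$ with some $A_cF$. Fix $N_2\gg N_1/\epsilon$, and then $N_3$ much larger. The frequencies of $F-\overline F$ below $1/(N_3S)$ have mean square $O_\epsilon(1/(N_3S))$. Outside a set of measure $\epsilon/S$, they contribute at most $\epsilon$, even after applying any of $N_2$ given operators $A_c$. Split the other frequencies smoothly into $N_2$ pieces $F^{(c)}$, according to their primal direction.

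Apply Lemma 4, with $\sigma=1/S$, to a weak limit of random translates of $F$, rescaled by $S$. Its hypotheses follow from (1), (10) and the bound $\omega_S*g_e\lesssim S^{-1/2}$. Thus the following holds outside a set of measure $O_\epsilon(S^{-1-c_0})$: if $|F^{(c)}|>\epsilon/N_2$, then $F^{(c')}$ and $A_cF^{(c')}$ have modulus at most $\epsilon/N_2$ for all $c'$ but the $O(1)$ nearest to $c$.

For those nearest pieces, $A_cF^{(c')}-F^{(c')}=O(N_1/N_2)$. Indeed, on the dyadic annulus of radius $2^{-j}/S$ the corresponding kernel has $L^1$ norm $O(2^{-j}N_1/N_2)$. So either $F-\overline F=O(\epsilon)$, or $F-A_cF=O(\epsilon)$ for one of the $N_2$ directions. This proves (12), and hence (11).

*Step 4: counting triples.* Now take $\alpha\asymp\eta^2/S$ and the primal part $g=g^\eta_S$. Put $\sigma_J=\sum_{a\in J}v_a^2$. In $Z_JV$, keep only the terms whose third class repeats one of the first two or is $\eta$-far from $J$:
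$$Z_JV\ge2\sum_{a\ne b\in J}v_a^2v_b+Z_J\sum_{c\ \mathrm{far}}(h_c+g_c).$$
A translation along $P_b$ that moves $\pi_c$ by $S$ moves $\pi_a$ by only $O(\eta)$. Since $|\nabla v|\lesssim G_2u$, replacing $g_c$ by $G_Sg_c$ changes the total average by $O(\eta\alpha)$.

Gather the $J$ into $O(1/\eta)$ groups with common far sets. We have $\langle Z^2\rangle\lesssim\alpha$. By Cauchy–Schwarz, (1) and (11), we can then replace each far sum by its local mean, at a cost $O(\eta\alpha)$ for large $S$. Therefore
$$\sum_J\langle Z_JV\rangle\ge\sum_J\langle2\sigma_J\overline V(J)+\overline V(J)^2\,\overline V\rangle-O(\eta\alpha).$$
Substitute $V'=\overline V+\overline{V'}-V$, using balance. Then (1) and (2) give
$$\sum_{J,e}\langle v'_e\phi_{J,e}^2\rangle\le\sum_J\langle\overline V(J)^2\,\overline{V'}-2\sigma_J\overline V(J)\rangle+O(\eta\alpha),$$
$$\sum_{J,e}\langle v'_e\phi_{J,e}\overline V(J)\rangle=\sum_J\langle\overline V(J)^2\,\overline{V'}-\sigma_J\overline V(J)\rangle+o(1).$$
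On expanding $\psi_{J,e}^2$, the main terms cancel, leaving $\sum_{J,e}\langle v'_e\psi_{J,e}^2\rangle\lesssim\eta\alpha$.

There are $1/\alpha$ arcs, so (3) and Cauchy–Schwarz give $\sum_e\langle v_e'^3\rangle\lesssim\eta$. As $\eta$ is arbitrary and $v'$ has bounded mass, $\|v'\|\to0$. By symmetry $\|v\|\to0$, contradicting (9). □

### 3.5. All scales together

Lemma 5 still allows a little sorting at each of many scales. Positivity excludes this too.

**Proof of Theorem 3.** By (1), (H2) and symmetry, it suffices to prove $(u',G_1u')\to0$. Fix $\theta>0$. Then choose, in order, $\beta$ small, $N$ large and $\theta'$ very small. Take $R=s_0\ge\dots\ge s_N=1$ so that
$$d_k=(G_{s_k}-G_{s_{k-1}})u'$$
has $\|d_k\|^2\lesssim1/N$ on the ball of radius $10T$.

By (4) with $\alpha$ arbitrarily small, and Lemma 5, densities freeze once they exceed $\theta'$. That is, for $j>k$,
$$\|(G_{s_j}u-G_{s_k}u)\,\mathbf 1\{G_{s_k}u\ge\theta'\}\|\to0,\tag{13}$$
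and likewise for $u'$. Let $g_k=u'\mathbf 1\{d_k\ge\theta\}$. Denote its sum by $\Gamma_k$ and its mass by $\mu_k\lesssim\theta^{-2}/N$. By (13), $G_1u'\le3\theta$ except on mass $\sum_k\mu_k+o(1)$. We must show that this sum is small.

Put $D_k=(G_{s_k}-G_{s_{k-1}})\nu$ and $\Gamma^*_k=G_{s_{k-1}}\Gamma_k$. Lemma 5 gives $G_{s_{k-1}}D_k\to0$. So, by (1) and (H1),
$$\theta\mu_k\le(g_k,d_k)=-\langle(\Gamma_k-\Gamma_k^*)D_k\rangle+o(1).$$
Write $G_su=(G_su-\theta')_++\min(G_su,\theta')$. By (13), the increment of the first term from $s_{k-1}$ to $s_k$ is a nonnegative part $p_k$, up to $o(1)$. The masses of the $p_k$ add up to $O(1)$. The second term has squared norm $O(\theta')$. Since $\Gamma_k\,\Sigma p_k\ge0$, Cauchy–Schwarz yields
$$\theta\sum_k\mu_k\lesssim\Big(\sum_k\langle\Gamma_k^{*2}\rangle\Big)^{1/2}+N\sqrt{\theta'}+o(1).\tag{14}$$
By (1), (13) and Lemma 5, $\langle\Gamma_k^{*2}\rangle\le\langle\overline{\Gamma_k}^{\,2}\rangle+O(\theta')+o(1)$. Pairs of directions closer than $\beta$ contribute $O(\beta\mu_k)+o(1)$ to $\langle\overline{\Gamma_k}^{\,2}\rangle$, by (H2).

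For the other pairs, remove the smoothing by i), and return to the unrounded crowd. Consider a point of the mass, with direction $e$. By (H3), $G_su'$ there agrees in mean, up to $o(1)$, with the contribution of the directions within $s/(HT)$ of $e$, where $H\to\infty$ slowly. That contribution is almost constant along $P'_e$ throughout the ball. So, apart from mass $o(1)$, $g_k$ is dominated by a portion of $\nu'$ selected by $(\pi'_eM,e)$ alone. This portion has mass $O(\theta^{-2}/N)$ on the ball of radius $10T$.

For $|e-e'|\ge\beta$, the map $(\pi'_e,\pi'_{e'})$ has Jacobian at least $\beta^2$. By Fubini's theorem, these pairs contribute $O(\beta^{-2}\theta^{-4}N^{-2})$. Altogether,
$$\sum_k\langle\Gamma_k^{*2}\rangle\lesssim N\theta'+\beta\theta^{-2}+\beta^{-2}\theta^{-4}/N+o(1).$$
With our order of choices, (14) makes $\sum_k\mu_k$ arbitrarily small. □

## 4. The dynamics of mixing

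### 4.1. From one scale to the next

Let $p(x,t,da)\ge0$ be a sequence of densities of walkers, periodic in space and time, with $p(S^1)\le1$. Now let $\langle\cdot\rangle$ be the space-time average. Call the sequence *mixed at scale $s$* if $G_sp(J)\to|J|$ in mean square for every arc $J$.

**Theorem 4.** *There is an absolute constant $B$ with the following property. Suppose $R\to\infty$, $\langle1-p(S^1)\rangle\le R^{-B}$, and, for all $t$,*
$$\big\langle\|G_rp(x+ta,t_0+t,da)-G_rp(x,t_0,da)\|_{\rm TV}\big\rangle\le R^{-B}|t|/r.\tag{15}$$
*If $p$ is mixed at scale $rR$, then it is mixed at scale $\sqrt2\,r$.*

**Proof.** Take $r=1$. Choose $(x_0,t_0)$ uniformly, and $\zeta_0$ Gaussian of scale $R^{15}$. Form the crowd with $q=q'=G_1p(\cdot,t_0)$, centred at $(x_0,\zeta_0)$. Let $\mathbb E$ average over these choices and over the ball. Splitting the circle into arcs of length $1/(1+|\zeta|)$ shows that $\nu,\nu'\lesssim1+|\zeta|$. So we may ignore $|\zeta|>R^{16}$.

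*(H1).* For real $t$, the hypotheses and this pointwise bound give
$$\|\nu(\cdot,t)-1\|_2\lesssim R^{-B/2}(1+|t|).$$
At $\zeta=t+i\varrho$, the spatial Fourier coefficient of $\nu+\nu'$ is $2\int\Psi(\xi\cdot a)\,\hat q(\xi,da)$, where
$$\Psi(\tau)=e^{-it\tau}\cos\big(\varrho\sqrt{|\xi|^2-\tau^2}\big)$$
is entire. Frequencies above $R$ are negligible because of $G_1$. For the others, cut $\Psi$ off outside the $R^{-40}$-neighbourhood of $[-|\xi|,|\xi|]$. It then becomes $\int k(t')e^{-it'\tau}dt'$, with $|k(t')|\le R^{O(1)}(1+|t'|)^{-3}$.

By Plancherel's theorem, $\|\nu+\nu'-2\|_2\le R^{O(1)-B/2}$. Our functions are $R^{O(1)}$-Lipschitz and the ball has volume $R^{O(1)}$. For large $B$, (H1) therefore holds in probability.

*(H2).* Let $I,J$ be disjoint closed arcs. For $a\in I$ and $e\in J$, we have $\pi'_eM-\pi_aM=t(a-e)$ for a real $t=O(R^{16})$. This is the relative displacement produced by walking for time $t$. Divide $I\times J$ into $R^{O(1)}$ boxes on which $t$ is almost constant, and apply (15) to each. For every $s$,
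$$\mathbb E[G_s\nu(I)\,G_s\nu'(J)]=\langle G_sG_1p(I)\ G_sG_1p(J)\rangle+o(1).\tag{16}$$
At $s=R$ this gives $\mathbb E[G_R\nu\,G_R\nu']\ge1-o(1)$. Since $\nu+\nu'$ is almost $2$, we obtain $\mathbb E(G_R\nu)^2\le1+o(1)$.

On the other hand, averaging in $\zeta_0$ smooths the correlation of two primal directions $a,b$ at scale $R^{15}|a-b|$. Subdividing $I,J$ and using mixing gives $\mathbb E[G_R\nu(I)G_R\nu(J)]\ge|I||J|-o(1)$. These two bounds force $\mathbb E(G_R\nu(J))^2\le|J|^2+o(1)$, which gives (H2) in probability. They also show that pairs closer than $\beta$ contribute $O(\beta)+o(1)$ to $\mathbb E(G_R\nu)^2$.

*(H3).* Moving through the ball along $P_a$ sweeps $\pi_b$ over a disk of radius $O(T|a-b|)$. So, at a cost $O_H(1)$, we may replace $G_s$ in (H3) by $G_{HT|a-b|}$, on a larger ball. We may also extend the integral to $1/(HT)\le|a-b|\le\beta$. The result no longer depends on $s$. Averaging in $\zeta_0$ smooths at scale $R^{15}|a-b|$, which far exceeds both $HT|a-b|$ and $R$. By the previous paragraph, the expectation is $O_H(\beta)+o(1)$.

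Suppose the conclusion of Theorem 3 failed with probability bounded below. Markov's inequality would then select a sequence of crowds that satisfies (H1)–(H3) and violates it. So the conclusion holds in probability.

By (16) with $s=1$, $\langle G_{\sqrt2}p(I)\,G_{\sqrt2}p(J)\rangle\to|I||J|$ for disjoint closed arcs. Let $I$ exhaust the complement of $J$. Since the total density is at most one, $\langle(G_{\sqrt2}p(J))^2\rangle\le|J|^2+o(1)$, as required. □

### 4.2. The density of a schedule

Let $0<\gamma\le1/2$ and $\delta=L^{-\gamma}$. Suppose that $\Delta(L)<\delta$ along a sequence $L\to\infty$. For each $L$, take a typical sequence of lists and $N$ very large. There is a schedule of duration $T_N$ in which the steps have total length at least $(1-\delta)\rho L^2T_N$. By Lemma 1, the total delay is at most $\delta\rho L^2T_N$.

Ignore shoppers who are not on a step, and label the others by the direction $a$ of their step. On each step, $\int|\dot x-a|^2dt$ is bounded by a constant times the delay. This follows by expanding the square, unless the path winds differently around the torus. In that case most of its duration is delay. By Cauchy–Schwarz,
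$$\sum_{\rm steps}\int|\dot x-a|\,dt\lesssim\sqrt\delta\,L^2T_N.\tag{17}$$

Put $s=\delta^{-1/10}$. Let $p(x,t,J)$ count the shoppers with label in $J$ in the square of side $s$ centred at $x$, divided by $\rho(s+1)^2$. Extend it periodically in time. Lemma 1, on a torus of side $s+1$, gives $p(S^1)\le1$. Also $\langle1-p(S^1)\rangle\lesssim\delta^{1/10}$.

There are $O(LT_N)$ steps. So (17) bounds the left side of (15) by
$$O\big(|t|(\sqrt\delta/r+1/L)\big)=O(\delta^{1/4}|t|/r),\qquad 1\le r\le\delta^{1/4}L.\tag{18}$$

### 4.3. The largest and smallest scales

**Lemma 6.** *This density is mixed at scale $\delta^{1/4}L$, but not at any bounded scale.*

**Proof.** Let $r=\delta^{1/4}L$. Divide the shoppers into consecutive batches of size $n=\lceil1/\delta\rceil$. Give each shopper a nominal trajectory: she starts at her first item when the first member of her batch enters, and walks straight without delay. Admissions are in order, so the total lateness relative to these trajectories is at most
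$$\delta\rho L^2T_N+nT_N\lesssim\delta L^2T_N .$$
While a shopper is on the same step actually and nominally, her two positions differ by at most her lateness plus $\int|\dot x-a|\,dt$. By (17), the actual and nominal densities, smoothed at scale $r$, differ in mean by $O(\sqrt\delta L/r)=o(1)$.

At any given age, nominal positions are uniform and independent of the labels, which are also uniform. Weight each member of a batch by $\mathbf 1_J(a)-|J|$. By independence, the smoothed sum has expected spatial $L^1$ norm $O(\sqrt n\,L/r)=O(n\delta^{1/4})$. Its integral over ages does not depend on the schedule. The law of large numbers over batches now proves mixing at scale $r$.

For small scales, put $\kappa=\delta^{1/4}$, and triangulate each configuration as in Lemma 1. Call an edge *bad* if it has an added endpoint, has length at least $1.1$, or joins labels more than $\kappa$ apart. The first two kinds have mean density $O(\delta)$.

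Follow a pair of the third kind, at distance below $1.1$, for time $4/\kappa$. One of three things happens. One of the shoppers ends her step, or one accumulates $\int|\dot x-a|\,dt\ge1/2$, or the pair separates beyond $1.3$. In the last case it spends time at least $0.1$ at distance in $[1.1,1.3]$. By (17) and Lemma 1, bad edges have mean density $O(\sqrt\delta/\kappa)$.

So all but a fraction $O(s^2\delta^{1/4})=o(1)$ of the squares of side $s$ have no bad edge nearby. In such a square, any two shoppers are joined by $O(s)$ good edges, and their labels differ by $O(s\kappa)=o(1)$. Bounded smoothing changes $p$ by only $O(1/s)$ in mean. Hence $p$ is not mixed at a bounded scale. □

## 5. Design of the schedule

### 5.1. Overview

The schedule alternates straight walking with rearrangements on a triangular lattice. Let $K$ be the largest multiple of $5$ for which $Q=2^K$ satisfies $Q^{7K+13}\le L$. Put
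$$\epsilon=Q^{-1/5}=e^{-\Theta(\sqrt{\log L})},\qquad b_k=Q^{7k+1},\qquad n_k=Qb_{k+1},\qquad\tau=Q^2n_K\le L/Q^2 .$$
Place site $(i,j)$ at $(h_1(i+\{j/2\}),h_2j)$, where $\{\cdot\}$ is the fractional part. Choose $h_1$ and $2h_2/\sqrt3$ in $[1+\epsilon,1+2\epsilon]$ so that the numbers of rows and columns are multiples of $2\epsilon^4\tau$. The sites are $(1+\epsilon)$-separated and have density $(1-O(\epsilon))\rho$. A *$b$-block* is a square in the standard tiling of the index grid by $b\times b$ squares.

**Lemma 7.** *Given a tiling of the grid by $b\times b$ squares, any reassignment of shoppers to distinct sites within their squares takes time $O(\epsilon^{-2}b)$. In time $O(\epsilon^{-2})$, every shopper can touch one prescribed point within distance $2$ of her site and return.*

**Proof.** Let $z$ be a site, or the midpoint of two adjacent sites. Push the shoppers on all other sites away from $z$, changing their distance $d$ from it continuously to $d+(5-\epsilon d/2)_+$. Their mutual distances shrink by a factor of at worst $1-\epsilon/2$. Their distances from the selected sites do not decrease. This clears a disk of radius $5$, in which a visit or an exchange takes constant time. Then undo the push.

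Operations $30/\epsilon$ apart do not interfere. So a round of visits, or of disjoint exchanges, takes time $O(\epsilon^{-2})$. Every permutation of a $b\times b$ grid is a product of at most $3b$ rounds of disjoint adjacent exchanges (Alon, Chung and Graham [1]). □

### 5.2. Lanes within lanes

Divide the circle into $Q$ equal arcs. To each arc assign a *stride* $w\in(Q\mathbb Z)^2$. Its physical displacement should have length at most $Q^2$, and lie within $O(Q)$ of $Q^2a$ for all $a$ in the arc. A stride takes time $Q^2$.

At level $k$, a shopper's *channel* is her column modulo $2^k$, which strides preserve. Measure distances in the maximum norm of the index grid. A configuration is *$k$-good* if:

1. Two shoppers of one channel with different strides stay at distance at least $Q^4b_k$ during $n_k$ strides of straight motion.
2. Each $b_k$-block contains at most $q_k=(1-k/Q)b_k^2/2^k$ shoppers of each channel.

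**Theorem 5.** *From a $k$-good configuration, $0\le k\le K$, every shopper can be advanced by exactly $n_k$ strides in time $(1+O(Q^{-2}))^kQ^2n_k$.*

**Proof.** For $k=0$, everybody walks straight. For $k>0$, divide the motion into periods of $n_{k-1}$ strides. A period translates blocks onto blocks, so by condition 1, condition 2 holds at the start of each period. We merge channels $c$ and $c+2^{k-1}$ for one period.

The shoppers of one channel in a $b_k$-block have a common stride. So do all shoppers of the other channel within distance $Q^4b_k/3$ of that block. List these strides as $w,w'$, in channel order. Choose a primitive integer vector $v\perp w-w'$ by a fixed rule, so that $\|v\|_1\le8Q$. If $w=w'$, or if there is no second stride, take $v=(1,0)$.

Index the $b_{k-1}$-blocks by $y\in\mathbb Z^2$, and put $H=Q^7$. In each $b_k$-block, $v\cdot y$ is equidistributed modulo $H$. The first channel may use the residues in $[0,(1-1/Q)H/2)$, and the second may use those residues plus $H/2$. Since
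$$\tfrac12(1-1/Q)H^2q_{k-1}\ge q_k,$$
the shoppers fit on sites of the merged channel, with at most $q_{k-1}$ in each small block. If both channels occupy a block, they use the same $v$ and hence different small blocks.

The result is $(k-1)$-good. Shoppers from the same old channel with different strides remain far apart. Two shoppers from different old channels can approach each other only if they began within $5Q^3b_k$, and then they use the same $v$. The scalar product of $v$ with their relative position is constant in time. It is at distance at least $b_{k-1}(H/(2Q)-\|v\|_1)$ from $Hb_{k-1}\mathbb Z$. So the two stay at least $Q^4b_{k-1}$ apart.

Advance the shoppers by induction. Then return each to the site she would have reached without relocation, which lies in her present $b_k$-block. The two rearrangements take time $O(\epsilon^{-2}b_k)$, against $Q^3b_k$ for the period. □

### 5.3. Admissions and visits

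Divide nominal time into epochs of length $\tau$. Nominally, a step of length $\ell$ is walked at constant velocity in $\lceil\ell/\tau\rceil$ epochs. At each of $\lceil L/(\epsilon\tau)\rceil$ consecutive epoch boundaries, admit the next
$$\lfloor(1-C\epsilon)\rho L^2\tau/A_1\rfloor$$
shoppers, where $C$ is a large constant. Call an $\epsilon^4\tau$-block a *cell*.

Nominal positions are independent and uniform, and so are the current directions. By Chernoff's bound, with probability $1-O(L^{-10})$, the following hold at every boundary:

1. For each of the $Q$ arcs, each $b_K$-block contains at most $q_K$ nominal positions with direction in that arc.
2. The number of nominal positions within any prescribed distance $O(\tau/Q)$ of a cell is at most the number of its sites.
3. At most $1/\epsilon$ of the items now due lie in the $h_1\times h_2$ rectangle of any site.

Start an epoch with each shopper in the $b_K$-block of her nominal position, using one channel for each arc. This configuration is $K$-good. After the motion of Theorem 5, each shopper is within $O(\tau/Q)$ of her next nominal position.

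Admit the newcomers in the cells of their first items. Move everybody to her nominal cell, using in turn the four tilings by $2\times2$ groups of cells. Condition 2 leaves room at every stage. Visit the items now due, in $1/\epsilon$ rounds of Lemma 7. Release those who have finished, and arrange the rest for the next epoch. All this takes time
$$O(\epsilon^{-1}\cdot\epsilon^{-2}\cdot\epsilon^4\tau)=O(\epsilon\tau).$$

## 6. Results

**Proof of Theorem 2.** In the schedule of Section 5, an epoch takes time $(1+O(\epsilon))\tau$. The store empties $O(L/\tau)$ epochs after the last admission, which adds a fraction $O(\epsilon)$ to the duration. On the exceptional event, serve the shoppers one at a time. For the number $N$ admitted, this gives
$$\mathbb ET_N\le(1+O(\epsilon))\,NA_1/(\rho L^2).$$
By Theorem 1, $\Delta(L)=O(\epsilon)$, which is the upper bound.

For the lower bound we may assume $\gamma\le1/2$. Suppose $\Delta(L)<\delta=L^{-\gamma}$ along a sequence $L\to\infty$. Form the density of Section 4.2, and put $R=\delta^{-1/(20B)}$. Its mean deficit is $O(\delta^{1/10})$, so by (18) Theorem 4 applies at every scale $1\le r\le\delta^{1/4}L$.

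By Lemma 6, the density is mixed at scale $\delta^{1/4}L$. After $O(B/\gamma)$ applications of Theorem 4, a number independent of $L$, it is mixed at scale $\sqrt2$. This contradicts Lemma 6. □

## 7. Conclusions

In our periodic store with isotropic demand, the distance rule does not force the slowdown assumed in [16]. At intake rates close to $f^*$, Little's Law shows that a large store is almost closely packed and that the mean shopping time is almost $A_1$. Yet the remaining loss is $L^{-o(1)}$, which exceeds every power of $1/L$, whatever the manager knows and however he steers.

The lower bound is proved by compactness and gives no explicit rate. The exact order of $\Delta(L)$ remains open. So does the optimal delay at a fixed density below close packing, where vacancies destroy the identity (H1). We have not modelled walls, doors or time spent at the shelves, each of which may create further bottlenecks.
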